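\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\df}{\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\gvec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
\textbf{\Large A short derivation of the information metric\\[4pt]
of the Concrete distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{center}
\textbf{Abstract}
\end{center}
We give a short proof of Chow's theorem that the information metric of the Concrete (or Gumbel-softmax) distribution is hyperbolic space, including the full Fisher information and the value of the curvature. The Hessian of the log-density is a sum of squares, with one square for the temperature and one for each pair of categories. A single integral evaluates the contribution of every pair, and the metric emerges in half-space form.


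\section{Introduction}

The Concrete, or Gumbel-softmax, distribution \cite{mamnte, jagupo} is a continuous relaxation of a categorical distribution on $K$ categories. It is specified by a temperature $\tau$ and by positive weights $\beta_1, \ldots, \beta_K$, of which only the ratios matter. Fisher information turns this $K$-dimensional parameter space into a Riemannian manifold.

Chow computed the metric and showed that the manifold is hyperbolic space, with an explicit curvature (Theorems 4.2 and 4.4 of \cite{chow}). His proof embeds the Concrete distribution in the inverse Schl\"{o}milch family \cite{chow2}, and uses its exponential family structure to find log-ratio moments that carry up to five indices, any of which may coincide. Sums of these moments give three blocks of the Fisher information, which are then recombined into a sum of squares.

Parts of the result can be approached in other ways. Hyperbolic metrics are familiar for location-scale families (see e.g.\ \cite{sabobe, nielsen}), but that general theory leaves the coefficients of the metric, and hence the curvature, as integrals to be evaluated. The log-ratios of a Concrete vector have a multivariate logistic distribution \cite{malabr}, whose information matrix for $K = 2$ is found in \cite{decsti}. The ratios themselves form a subfamily of the multivariate Burr III distributions, for which Yari and Mohammad-Djafari \cite{yarmoh} computed the information matrix one type of entry at a time, from a table of logarithmic moments.

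Here we form the sum of squares before integrating, instead of afterwards. Apart from a constant term, each square involves just two distinct categories. There are then no coinciding indices to track, no separate blocks and no auxiliary family of distributions, and only one expectation remains. It follows from the Dirichlet integral and Euler's reflection formula. We recover both of Chow's theorems in full, for every $K \geq 2$.

The ingredients are known, and our contribution is the way in which they are combined. The transformation to the uniform distribution appears in \cite{chow2, chow}, and the half-space coordinates are those of \cite{chow}; we verify both below. Logarithmic moments are obtained by differentiating with respect to an exponent in \cite{yarmoh, chow}. The use of parameters in which the standardized variable is linear is a standard way to prove concavity of a log-likelihood (see e.g.\ \cite{pratt}). The Hessian of the log-sum-exp function is a variance (see e.g.\ Section 3.1.5 of \cite{boyvan}), and the expression of a variance as a sum over pairs is Lagrange's identity.

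Section 2 fixes notation and relates the Concrete distribution to the uniform distribution. Section 3 evaluates the one expectation that we need. Section 4 derives the information metric and identifies its geometry.


\section{Concrete distribution}

We begin with the definition, and then rewrite it in terms of log-ratios. Throughout, $K \geq 2$, the indices $i, j$ run over $1, \ldots, K$, and the indices $a, b$ run over $1, \ldots, K - 1$. We work on the open simplex $S_K = \{ \vec x \in \R^K : x_i > 0, \ \sum_i x_i = 1 \}$, with the measure $\df^{K - 1} x = \df x_1 \cdots \df x_{K - 1}$.

\subsection{Definition}

For $\beta_i > 0$ and $\tau > 0$, the Concrete distribution $C(\gvec \beta, \tau)$ is defined by the density \cite{mamnte}
\begin{equation}
f(\vec x) = (K - 1)! \, \tau^{K - 1} \prod_i \frac{y_i}{x_i} , \qquad
y_i = \frac{\beta_i x_i^{-\tau}}{\sum_j \beta_j x_j^{-\tau}} .
\label{density}
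\end{equation}
Proportional vectors $\gvec \beta$ give the same density, and represent the same point of the parameter space. We write
\begin{equation}
z_i = \log \frac{x_i}{x_K} , \qquad
\mu_i = \frac{\log \beta_i}{\tau} , \qquad
u_i = \log \beta_i - \tau z_i = \tau (\mu_i - z_i) ,
\label{zmuu}
\end{equation}
so $z_K = 0$. Then $\vec x = \sigma(\vec z)$ and $\vec y = \sigma(\vec u)$, where the softmax function $\sigma$ and its derivative are
\begin{equation}
\sigma_i(\vec u) = \frac{e^{u_i}}{\sum_j e^{u_j}} , \qquad
\frac{\pd \sigma_i}{\pd u_j} = \sigma_i (\delta_{i j} - \sigma_j) .
\label{softmax}
\end{equation}
The value of $\vec y$ at a random point $\vec X \sim C(\gvec \beta, \tau)$ is denoted by $\vec Y$.

\subsection{Relation to the uniform distribution}

The distribution of $\vec Y$ is the same for all values of the parameters.

\begin{lemma}
\label{uniformlemma}
The vector $\vec Y$ is uniform on $S_K$. More precisely,
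\begin{equation}
f \, \df^{K - 1} x = p \, \df^{K - 1} z = (K - 1)! \, \df^{K - 1} y , \qquad
p = (K - 1)! \, \tau^{K - 1} \prod_i y_i .
\label{measure}
\end{equation}
\end{lemma}

\begin{proof}
The maps from $(z_a) \in \R^{K - 1}$ to $\vec x$ and to $\vec y$ are bijections onto $S_K$. By \eqref{softmax}, their Jacobian matrices are $x_a (\delta_{a b} - x_b)$ and $- \tau y_a (\delta_{a b} - y_b)$. Since $\det (\delta_{a b} - x_b) = 1 - \sum_b x_b = x_K$, and likewise for $\vec y$, the determinants have absolute values $\prod_i x_i$ and $\tau^{K - 1} \prod_i y_i$.
\end{proof}


\section{A weighted log-ratio moment}

We use two classical formulas (see e.g.\ Chapter 1 of \cite{anasro}), the Dirichlet integral and Euler's reflection formula:
\begin{equation}
\int_{S_K} \df^{K - 1} y \, \prod_i y_i^{\alpha_i - 1} = \frac{\prod_i \Gamma(\alpha_i)}{\Gamma(\sum_i \alpha_i)} , \qquad
\Gamma(1 + \lambda) \Gamma(1 - \lambda) = \frac{\pi \lambda}{\sin \pi \lambda} .
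\label{classical}
\end{equation}
Here $\alpha_i > 0$ and $| \lambda | < 1$, and the last quotient is read as 1 at $\lambda = 0$.

\begin{lemma}
\label{momentlemma}
If $\vec Y$ is uniform on $S_K$ and $i \neq j$, then for all real $A$ and $B$,
\begin{equation}
\E \bigg[ Y_i Y_j \bigg( A + B \log \frac{Y_i}{Y_j} \bigg)^2 \bigg]
= \frac{A^2 + (\pi^2/3 - 2) B^2}{K (K + 1)} .
\end{equation}
\end{lemma}

\begin{proof}
The uniform density is $(K - 1)!$, so \eqref{classical} gives
\begin{align}
K (K + 1) \, \E \big[ Y_i Y_j (Y_i/Y_j)^\lambda \big]
& = \Gamma(2 + \lambda) \Gamma(2 - \lambda)
= (1 - \lambda^2) \frac{\pi \lambda}{\sin \pi \lambda} \nonumber \\
& = 1 + (\pi^2/6 - 1) \lambda^2 + O(\lambda^4) .
\end{align}
This is the moment generating function of $\log (Y_i/Y_j)$ under the weight $K (K + 1) Y_i Y_j$, and it is finite for $| \lambda | < 1$. The weighted moments of orders 0, 1 and 2 are therefore $1$, $0$ and $\pi^2/3 - 2$.
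\end{proof}


\section{Fisher information and hyperbolic space}

The information metric $\df s^2$ is the quadratic form whose value on the velocity of a curve $(\gvec \beta(t), \tau(t))$ is $\E [ (\pd_t \log f)^2 ]$, where the derivative is taken at fixed $\vec x$. As in \cite{chow}, we leave $\gvec \beta$ unnormalized; the Fisher information matrix for any normalization is obtained by restricting this form. Our first step separates the metric into contributions from pairs of categories.

\begin{lemma}
\label{pairlemma}
For the Concrete distribution,
\begin{equation}
\df s^2 = (K - 1) \frac{\df \tau^2}{\tau^2}
+ K \sum_{i < j} \E \bigg[ Y_i Y_j \bigg( \tau (\df \mu_i - \df \mu_j) + \frac{\df \tau}{\tau} \log \frac{Y_i}{Y_j} \bigg)^2 \bigg] .
\label{pairs}
\end{equation}
\end{lemma}

\begin{proof}
Every tangent vector is the velocity of a curve along which all $\log \beta_i$ and $\tau$ are affine in $t$. Along such a curve $\ddot \tau = \ddot u_i = 0$, by \eqref{zmuu}. Up to terms independent of $t$, both $\log f$ and $\log p$ equal
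\[
(K - 1) \log \tau + \sum_i u_i - K \log \sum_j e^{u_j} .
\]
Differentiating twice, and using \eqref{softmax} and $\sum_i y_i = 1$, we find
\begin{align}
\pd_t \log p & = (K - 1) \frac{\dot \tau}{\tau} + \sum_i (1 - K y_i) \dot u_i ,
\label{first} \\
- \pd_t^2 \log p & = (K - 1) \frac{\dot \tau^2}{\tau^2}
+ K \bigg[ \sum_i y_i \dot u_i^2 - \Big( \sum_i y_i \dot u_i \Big)^2 \bigg] \nonumber \\
& = (K - 1) \frac{\dot \tau^2}{\tau^2} + K \sum_{i < j} y_i y_j (\dot u_i - \dot u_j)^2 .
\label{second}
\end{align}
Now $\dot u_i = \tau \dot \mu_i + (\dot \tau/\tau) u_i$ by \eqref{zmuu}, and $u_i - u_j = \log (y_i/y_j)$. Hence the expectation of \eqref{second} is the right side of \eqref{pairs}.

It remains to justify the usual identity $\E [ (\pd_t \log p)^2 ] = - \E [ \pd_t^2 \log p ]$, which comes from differentiating $\int p \, \df^{K - 1} z = 1$ twice under the integral. For every $a$ we have $\prod_i y_i \leq y_a y_K \leq e^{- | u_a - u_K |}$, so $p$ decays exponentially in $| \vec z |$, whereas \eqref{first} and \eqref{second} grow at most quadratically. These bounds are locally uniform in $t$, so dominated convergence applies.
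\end{proof}

The metric can now be read off. Its second form below is Theorem 4.2 of \cite{chow}.

\begin{theorem}
\label{metrictheorem}
Let $\ell = \sqrt{(K - 1) (K \pi^2/6 + 1)/(K + 1)}$. The Concrete distribution has information metric
\begin{equation}
\df s^2 = \ell^2 \frac{\df \tau^2}{\tau^2} + \frac{\tau^2}{K + 1} \sum_{i < j} (\df \mu_i - \df \mu_j)^2 .
\label{metric}
\end{equation}
In terms of $\gvec \beta$ and $\tau$, this is
\begin{align}
\df s^2 & = \bigg( \ell^2 + \frac{\sum_{i < j} (\log \beta_i - \log \beta_j)^2}{K + 1} \bigg) \frac{\df \tau^2}{\tau^2}
+ \sum_{i, j} \frac{K \delta_{i j} - 1}{(K + 1) \beta_i \beta_j} \, \df \beta_i \, \df \beta_j \nonumber \\
& \qquad + 2 \sum_i \frac{\sum_j \log \beta_j - K \log \beta_i}{(K + 1) \tau \beta_i} \, \df \beta_i \, \df \tau .
\label{expanded}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{uniformlemma}, we may apply Lemma \ref{momentlemma} to each of the $K (K - 1)/2$ pairs in \eqref{pairs}, with $A = \tau (\df \mu_i - \df \mu_j)$ and $B = \df \tau/\tau$. This gives \eqref{metric}, because
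\[
K - 1 + \frac{K (K - 1)}{2} \, \frac{\pi^2/3 - 2}{K + 1} = \ell^2 .
\]
To obtain \eqref{expanded}, substitute $\tau \, \df \mu_i = \df \beta_i/\beta_i - (\log \beta_i) \, \df \tau/\tau$ and expand using
\begin{equation}
\sum_{i < j} (v_i - v_j) (w_i - w_j) = K \sum_i v_i w_i - \sum_i v_i \sum_j w_j ,
\label{lagrange}
\end{equation}
which holds for any $\vec v, \vec w \in \R^K$.
\end{proof}

For $K = 2$, the coefficients in \eqref{metric} are $(\pi^2 + 3)/9$ and $1/3$, which are the known scale and location information of the standard logistic distribution \cite{decsti}.

The sum in \eqref{metric} is a Euclidean metric on the differences $\mu_a - \mu_K$, so we already have a half-space with height $1/\tau$. A choice of Cartesian coordinates gives Theorem 4.4 of \cite{chow}.

\begin{theorem}
\label{hyperbolictheorem}
With its information metric, the parameter space of the Concrete distribution is isometric to the hyperbolic space $\mathbb{H}^K$ of sectional curvature $- 1/\ell^2$. Writing $\xi_i = \log (\beta_i/\beta_K)/(\ell \tau)$, global Poincar\'{e} half-space coordinates are
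\begin{equation}
\eta_a = \frac{1}{\sqrt{K + 1}} \bigg( \sqrt{K} \, \xi_a - \frac{\sum_b \xi_b}{\sqrt{K} + 1} \bigg) , \qquad
\eta_K = \frac{1}{\tau} .
\label{eta}
\end{equation}
\end{theorem}

\begin{proof}
We have $\xi_i = (\mu_i - \mu_K)/\ell$ and $\xi_K = 0$. Squaring \eqref{eta}, and using $K - 1 = (\sqrt{K} - 1)(\sqrt{K} + 1)$ and then \eqref{lagrange}, gives
\begin{equation}
(K + 1) \sum_a \eta_a^2 = K \sum_a \xi_a^2 - \Big( \sum_a \xi_a \Big)^2 = \sum_{i < j} (\xi_i - \xi_j)^2 .
\label{norm}
\end{equation}
The right side vanishes only if every $\xi_a$ does, so the linear map $(\xi_a) \mapsto (\eta_a)$ is invertible. Since $(\xi_1, \ldots, \xi_{K - 1}, 1/\tau)$ is a diffeomorphism from the parameter space onto $\R^{K - 1} \times (0, \infty)$, so is $\gvec \eta$. By linearity, \eqref{norm} also holds for the differentials, and \eqref{metric} becomes
\begin{equation}
\df s^2 = \ell^2 \, \frac{\df \eta_1^2 + \cdots + \df \eta_K^2}{\eta_K^2} .
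\label{halfspace}
\end{equation}
This is the half-space model with curvature $- 1/\ell^2$.
\end{proof}

The Fisher--Rao distance, Proposition 4.5 of \cite{chow}, follows from the same identity.

\begin{corollary}
The geodesic distance $d$ from $C(\gvec \beta, \tau)$ to $C(\gvec \beta', \tau')$ is determined by
\begin{equation}
4 \sinh^2 \frac{d}{2 \ell} = \frac{(\tau - \tau')^2}{\tau \tau'}
+ \frac{\tau \tau'}{(K + 1) \ell^2} \sum_{i < j} \bigg( \frac{\log (\beta_i/\beta_j)}{\tau} - \frac{\log (\beta_i'/\beta_j')}{\tau'} \bigg)^2 .
\end{equation}
\end{corollary}

\begin{proof}
Distances for \eqref{halfspace} satisfy $4 \sinh^2 [d/(2 \ell)] = | \gvec \eta - \gvec \eta' |^2/(\eta_K \eta_K')$ (see e.g.\ Section 4.6 of \cite{ratcliffe}). Put $\eta_K = 1/\tau$ and $\eta_K' = 1/\tau'$, and apply \eqref{norm} to $\gvec \xi - \gvec \xi'$.
\end{proof}


\end{document}
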